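# Interaction Order and Data Sharing in Hierarchical Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical causal bandit of Song, Rini and Xu, a context with $K$ values determines the law of $N$ binary arms, and one reward function serves all contexts. Data from easy contexts can nevertheless be useless for a hard one. The known proof of this uses rewards in which unboundedly many arms interact. We ask how much interaction is needed.

For a non-manipulable context and horizons beyond a polynomial in $N$, the answer is exactly $3^{K-1}$. Rewards of this order are as hard as arbitrary rewards in every environment, up to logarithms and constants depending on $K$. For every smaller order, there are arbitrarily hard environments that become easy. For equally likely contexts the threshold is $(3^{K-1}+1)/2$, and we find the exact regret exponent at every order below it. If the context can be manipulated, no fixed order suffices.

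## 1 Introduction

In a causal bandit, an agent experiments on a system for $T$ rounds and then recommends an intervention. Every variable is observed in each round, so one experiment can be informative about many interventions. For independent binary arms, Lattimore, Lattimore and Reid [6] showed that simple regret is governed by a number $m$ that counts the strongly biased arms. Their lower bound needs only an additive reward.

Song, Rini and Xu [13] introduced the hierarchical causal bandit (HCB), in which the arms are independent given a context. They concluded that the hardest context dictates the regret, even though all contexts share one reward function. The reward in their lower bound recognizes the hard context through a product of $\lceil m\rceil$ arm variables.

Models of factorial experiments rarely let more than a few factors interact. We therefore ask: *what order of interaction does a reward need to make the easy contexts useless?*

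**Summary of Main Contributions.** Polynomial interpolation through $K$ points suggests an answer linear in $K$. We show that it is exponential.

| Setting | Order needed to defeat data sharing in every environment |
|---|---|
| $K$ contexts, non-manipulable | exactly $3^{K-1}$ |
| $K$ equally likely contexts | exactly $(3^{K-1}+1)/2$ |
| Three contexts, manipulable | no fixed order |
| Any number of contexts, the hard one of constant probability | $\sqrt m$, up to logarithms |

The base 3 arises as follows. A hard reward must nearly vanish in each easy context, as a polynomial in the number of active arms. A root placed at a context with mean count $\lambda$ shrinks the polynomial there by only $\lambda^{-1/2}$. At a much larger count $\lambda'$, the same root inflates it by almost $\lambda'$. Each old root must therefore be offset by two new ones, and the total triples with every context.

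Sec. 2 defines the model, Sec. 3 states the results, and Sec. 4 collects preliminaries. Secs. 5 and 6 prove the upper and lower bounds, using lemmas proved in the appendix. Sec. 7 concludes.

### 1.1 Related work

The closest work is [13], whose bounds we recall in Sec. 3. Our lower bounds keep its device of perturbing the reward through one biased arm, but replace its high-order product.

Causal bandits have also been studied with linear or additive rewards [8, 9], with polynomial mechanisms [14], and with unrestricted rewards of a post-action context [1, 7]. To our knowledge, the trade-off between interaction order and the number of contexts has not been studied. A reward of bounded order gives a linear bandit, and Lemmas 1 and 4 adapt standard design and testing arguments for that setting [3, 12].

Outside bandits, Cortez, Eichhorn and Yu [2] estimate effects under order-$d$ interference by interpolating across $d+1$ treatment probabilities. This is the mechanism behind the easy range $d<K$ of Theorem 2. Kalavasis, Zadik and Zampetakis [5] prove general transfer inequalities for low-degree polynomials.

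We use the symmetrization of Minsky and Papert [10]. Theorem 4 applies two classical ideas: Chebyshev designs for extrapolation [4], and the square-root approximate degree of OR [11].

**Notation:** We write $[n]=\{1,\dots,n\}$. Constants $c,C>0$ depend only on $K$ and $d$ unless called absolute, and $\asymp$ hides such constants. A statement holds *at long horizons* if it holds for all $T\ge N^{C}$.

## 2 The Hierarchical Causal Bandit Model

An *environment* consists of probabilities $\alpha_s>0$ and vectors $\mathbf p^{(s)}\in(0,1)^N$ for $s=0,\dots,K-1$, where $N\ge2$. The context $S$ has law $\alpha$. Given $S=s$, the arms $X_i\sim\mathrm{Ber}(p_i^{(s)})$ are independent. The reward is $Y\sim\mathrm{Ber}(r(\mathbf X))$.

In each round the agent chooses an action and then observes $(S,\mathbf X,Y)$. With a *non-manipulable* context, the actions are $\mathsf{do}(\varnothing)$, which only observes, and $\mathsf{do}(X_i=x)$, which overwrites one arm. With a *manipulable* context, the actions $\mathsf{do}(S=s)$ are also available.

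Let $\mathbb E_a$ denote expectation under action $a$, and let $\mu_a=\mathbb E_aY$. After $T$ rounds the agent recommends $\hat A_T$. Its simple regret is $\max_a\mu_a-\mathbb E\mu_{\hat A_T}$.

### 2.1 Rewards of bounded order

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d\ge1$ on $\{0,1\}^N$. A reward has *order* $d$ if it lies in $\mathcal P_d$ and takes values in $[0,1]$.

For a fixed environment, let $R_T(d)$ be the minimax simple regret over rewards of order $d$. It is nondecreasing in $d$, and $R_T(N)$ is the regret for unrestricted rewards. Our lower bounds hold even if the agent knows the environment. Our upper bounds come from one algorithm that knows only $N$, $K$ and $d$.

## 3 Main Results

As in [6, 13], define
$$m_s=\min\Big\{u>0:\ \big|\{i:\min(p_i^{(s)},1-p_i^{(s)})<1/u\}\big|\le u\Big\},\qquad \widetilde m=\sum_s\alpha_sm_s .$$
Theorem 3 of [13] states that, with either action set,
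$$R_T(N)\le 47K\sqrt{\widetilde m\log(NT)/T}\tag{1}$$
once $T>600(7K+1)\max_s(m_s/\alpha_s)\log(NT)$. For two contexts, [13] also proves a lower bound of order $\alpha_s\sqrt{m_s/T}$ when $\alpha_sm_s$ exceeds a constant. We use these bounds only for comparison.

**Theorem 1 (Critical order).** *Let the context be non-manipulable.*

*(a) If $d<3^{K-1}$, there are $K$-context environments with arbitrarily large $\widetilde m$ in which, at long horizons,*
$$R_T(d)\le C\sqrt{(\log\widetilde m)/T}.$$

*(b) If $d\ge3^{K-1}$, then in every $K$-context environment, at long horizons,*
$$R_T(d)\ge c\sqrt{\widetilde m/T}.$$

Part (b) matches (1) up to the logarithm. For a binary context the critical order is three. The proof gives a two-context environment where pairwise rewards have regret $O(\sqrt{\log N/T})$, while three-way rewards have regret $\Omega(N^{1/4}/\sqrt T)$.

The environments in part (a) have rare contexts. With equally likely contexts the transition is gradual, and we can describe it exactly.

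For integers $k_1,\dots,k_J$, put $n_j=1+k_1+\dots+k_j$ and $n_0=1$. Call the sequence a *ladder* if
$$1=k_1\le\dots\le k_J\quad\text{and}\quad k_j<2n_{j-1}\ \text{ for all } j.$$
Its *heights* $b_1,\dots,b_J$ are defined by
$$(2n_{j-1}-k_j)\,b_j=1+2\sum_{l<j}k_lb_l .\tag{2}$$
Let $\gamma(K,d)$ be the minimum of $1-1/b_J$ over ladders with $J\le K-1$ and $\sum_jk_j\ge d$. If there is no such ladder, let $\gamma(K,d)=1$.

**Theorem 2 (Exact exponent).** *Consider $K$ equally likely contexts, with either action set. Write $m=\max_sm_s$ and $\gamma=\gamma(K,d)$.*

*(a) For all large $N$, some environment with $m=N$ has $R_T(d)\le C\sqrt{m^\gamma\log m/T}$ at long horizons.*

*(b) Every environment has $R_T(d)\ge c\sqrt{m^\gamma/T}$ at long horizons.*

*Moreover, $\gamma=0$ exactly when $d<K$, and $\gamma=1$ exactly when $d\ge(3^{K-1}+1)/2$.*

Some values of $\gamma(K,d)$ follow.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 13 | 14 |
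|---|---|---|---|---|---|---|---|---|---|---|---|
| $K=2$ | 0 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $K=3$ | 0 | 0 | 1/3 | 2/3 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $K=4$ | 0 | 0 | 0 | 1/5 | 1/3 | 4/9 | 5/9 | 2/3 | 16/21 | 20/21 | 1 |

The upper bounds of [13] for the two action sets differ only by a constant. For rewards of bounded order, the two settings can differ polynomially.

**Theorem 3 (Manipulable context).** *For all large $N$ there is a three-context environment, with $\widetilde m$ of order $\sqrt N$, in which the following hold when the context is manipulable.*

*(a) For each $d$ and $N\ge N_0(d)$, we have $R_T(d)\le C\sqrt{(\log N)^d/T}$ at long horizons.*

*(b) For $T\ge N^{3/2}$, we have $R_T(N)\ge c\sqrt{\widetilde m/T}$ with an absolute constant $c$.*

By Theorem 1(b), order-nine rewards in this environment have regret $\Omega(N^{1/4}/\sqrt T)$ without manipulation. Manipulation replaces $N^{1/4}$ by a power of $\log N$.

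Our last result is uniform in the number of contexts.

**Theorem 4 (Any number of contexts).**

*(a) For $N\ge8d^2$, there is an environment with $d+1$ non-manipulable contexts, $\alpha_0=1/2$ and $m_0=N$, in which $R_T(d)\le Cd\sqrt{\log N/T}$ at long horizons. The leading constant $C$ is absolute.*

*(b) In every environment, with either action set, every context $s$ satisfies*
$$R_T(d)\ge\frac{\alpha_s}{250}\sqrt{\frac{\min(m_s,d^2)}{T}}\qquad\text{for all }T\ge\min(m_s,d^2).$$

## 4 Technical Preliminaries

### 4.1 Biased arms and counts

We have $2\le m_s\le N$. By definition, at most $m_s$ arms satisfy $\min(p_i^{(s)},1-p_i^{(s)})<1/m_s$. Letting $u\uparrow m_s$ in the definition shows that at least $\lceil m_s\rceil$ arms satisfy the corresponding weak inequality (see also [13, Lemma 4]).

A *$\lambda$-count* is a sum $Z$ of independent, possibly degenerate, Bernoulli variables with $|\mathbb EZ-\lambda|\le1$. By Bernstein's inequality, for each $q>0$,
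$$\mathbb E\Big|\frac{Z-\lambda}{\sqrt\lambda}\Big|^q\le C_q\quad(\lambda\ge1),\qquad \mathbb E(Z/\theta)^q\le C_q\quad(\theta\ge\max(1,\lambda)).\tag{3}$$

### 4.2 Scales and ladders

Given scales $1\le\lambda_1\le\dots\le\lambda_J$ and positive integers $k_1,\dots,k_J$, define
$$\Phi_j=\lambda_j^{1-k_j}\prod_{1\le l<j}(\lambda_j/\lambda_l)^{2k_l}.\tag{4}$$
These quantities control both the upper and the lower bounds. If $k_j=2\cdot3^{j-1}$, then $k_j=2+2\sum_{l<j}k_l$, and so
$$\sum_{j\le J}k_j=3^J-1,\qquad\Phi_j=\lambda_j^{-1}\prod_{1\le l<j}\lambda_l^{-2k_l}.\tag{5}$$

For a ladder, (2) gives $b_1=1$ and
$$(2n_j-k_{j+1})\,b_{j+1}=(2n_j-k_j)\,b_j .$$
Hence the heights are nondecreasing, and $b_J=1$ exactly when all $k_j=1$. The largest sum of a ladder of length $J$ is $(3^J-1)/2$, attained by $k_j=3^{j-1}$. This proves the last sentence of Theorem 2.

## 5 Proofs of the Upper Bounds

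Our algorithm pools all its data and never intervenes on an arm.

**Algorithm 1 (Pooled least squares).**

1. With a non-manipulable context, always play $\mathsf{do}(\varnothing)$. Otherwise, independently in each round, play $\mathsf{do}(\varnothing)$ with probability $1/2$ and each $\mathsf{do}(S=s)$ with probability $1/(2K)$.
2. Fit $\hat r\in\mathcal P_d$ by least squares to all pairs $(\mathbf X^{(t)},Y^{(t)})$.
3. For $a=\mathsf{do}(X_i=x)$, take the arm vectors from the $\mathsf{do}(\varnothing)$ rounds and overwrite coordinate $i$ by $x$. Let $\hat\mu_a$ be the average of $\hat r$ over these vectors.
4. For any other action, let $\hat\mu_a$ be its average observed reward. Recommend an action maximizing $\hat\mu_a$.

Let $Q$ be the law of $\mathbf X$ in one round, and let $\beta_s$ be the probability of context $s$ in that round. Thus $\beta_s=\alpha_s$ in the non-manipulable case, and $\beta_s=\alpha_s/2+1/(2K)$ otherwise. Put $\kappa=0$ and $\kappa=K$ in these two cases, and define
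$$U=\max_{i,x}\sup_{f\in\mathcal P_d}\frac{(\mathbb E_{\mathsf{do}(X_i=x)}f)^2}{\mathbb E_Qf^2},\qquad B=\max_{\mathbf x}\sup_{f\in\mathcal P_d}\frac{f(\mathbf x)^2}{\mathbb E_Qf^2}.$$

**Lemma 1.** *There is an absolute $C$ such that, for $T\ge C(B+N+K)^4$, Algorithm 1 has regret at most $C\sqrt{(U+\kappa)\log(N+\kappa)/T}$ on every reward of order $d$.*

Call an environment *homogeneous* if $p_i^{(s)}=p_s\le1/2$ for all $i$. In that case write $\lambda_s=Np_s$ and $Z_s\sim\mathrm{Bin}(N-1,p_s)$. Then $m_s=N/\max(1,\lambda_s)$. Define
$$\Gamma=\sup_{\deg g\le d-1}\frac{\big(\sum_s\alpha_s\mathbb Eg(Z_s)\big)^2}{\sum_s\beta_sp_s\,\mathbb Eg(Z_s)^2},$$
where $g$ ranges over real univariate polynomials.

**Lemma 2.** *In a homogeneous environment, $U\le8+12\Gamma$. Also, $B\le(1+N^2)^d/\beta_s$ for any $s$ with $\lambda_s\ge1$.*

Each environment below has a context with $\lambda_s\ge1$ and $\beta_s\ge1/(2K)$. Lemma 1 therefore applies at long horizons, and it remains to bound $\Gamma$. The next lemma does this by showing that a polynomial of low degree must run out of roots at some scale.

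**Lemma 3.** *Consider a homogeneous environment with contexts $0,\dots,J$ and $N\ge N_0(d)$. Suppose $\lambda_0\le1$, $\lambda_1\ge2$ and $\lambda_{j+1}\ge4\lambda_j$ for $j\ge1$. If the positive integers $k_1,\dots,k_J$ have sum at least $d$, then*
$$\Gamma\le CN\max_{j\in[J]}\frac{\alpha_j^2+\alpha_0^2/\Phi_j}{\beta_j\lambda_j}.$$

**Proof of Theorem 1(a).** Take $J=K-1$ and $k_j=2\cdot3^{j-1}$, so that $\sum_jk_j\ge d$. For a large integer $L$, set $\lambda_0=1$ and
$$\lambda_j=L^2\prod_{1\le l<j}\lambda_l^{2k_l},\qquad\alpha_j=\alpha_0\lambda_j/L\quad(j\in[J]),\qquad N=2\lambda_J,$$
with $\alpha_0$ fixed by normalization.

The largest weight is $\alpha_J$, so $\alpha_0N=2L\alpha_J\asymp L$. Hence $\widetilde m=\alpha_0N(1+J/L)\asymp L$, and $\log N\asymp\log L$.

By (5), $\Phi_j=L^2/\lambda_j^2$, and so $\alpha_0^2/\Phi_j=\alpha_j^2$. Lemma 3 gives $\Gamma\le CN\alpha_0/L\le C$. ∎

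**Proof of Theorem 2(a).** If $\gamma=1$, take every $p_s=1/N$, which gives $\Gamma\le N$. Otherwise take a minimizing ladder and set
$$\lambda_0=1,\qquad\lambda_j=4^{j-K}N^{b_j/b_J}\quad(j\in[J]).$$
If $J<K-1$, repeat the last context. Identical contexts can be merged in the definition of $\Gamma$, and all merged weights are at least $1/K$.

By (2) and (4), $\lambda_j\Phi_j\asymp N^{1/b_J}$. Also $\lambda_j\ge cN^{1/b_J}$. Lemma 3 gives $\Gamma\le CN^{1-1/b_J}=CN^\gamma$. ∎

**Proof of Theorem 3(a).** Use the homogeneous environment
$$\alpha=\big(N^{-1/2},\,N^{-1/2},\,1-2N^{-1/2}\big),\qquad(\lambda_0,\lambda_1,\lambda_2)=\big(1/N,\ \log N,\ N/2\big).\tag{6}$$
Here $\widetilde m\asymp\sqrt N$ and every $\beta_s\ge1/6$. With $(k_1,k_2)=(d,1)$, we have $\Phi_1=(\log N)^{1-d}$ and $\Phi_2\ge1$. Lemma 3 gives $\Gamma\le C(\log N)^{d-1}$. ∎

**Proof of Theorem 4(a).** Put $p_0=1/N$. For $j\in[d]$, put
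$$\tau_j=\sin\frac{(2j-1)\pi}{2(2d-1)},\qquad p_j=\tau_j^2/2 .$$
Since $\tau_1\ge1/(2d-1)$, we have $p_0<p_1$. Let $L_j$ be the Lagrange coefficients for which $q(p_0)=\sum_{j\ge1}L_jq(p_j)$ whenever $\deg q<d$. The sign of $L_j$ is $(-1)^{j-1}$.

Apply this identity to the polynomial defined by $q(\tfrac12\sin^2\omega)=\sin((2d-1)\omega)/\sin\omega$. It gives
$$A:=\sum_j|L_j|/\tau_j\le2d-1 .$$
Set $\alpha_0=1/2$ and $\alpha_j=|L_j|/(2A\tau_j)$.

If $\deg g<d$, then $q(p)=\mathbb Eg(\mathrm{Bin}(N-1,p))$ also has degree less than $d$. The denominator in $\Gamma$ is at least $D=\sum_{j\ge1}\alpha_jp_jq(p_j)^2$. By Cauchy–Schwarz,
$$q(p_0)^2\le A\sum_j|L_j|\tau_j\,q(p_j)^2=4A^2D,\qquad\Big(\sum_{j\ge1}\alpha_jq(p_j)\Big)^2\le\frac{D}{2p_1}\le(2d-1)^2D .$$
Hence $\Gamma\le16d^2$. ∎

## 6 Proofs of the Lower Bounds

For a set $H$ of $h$ arms, write $Z=\sum_{i\in H}X_i$. We use rewards of the form $\frac12\pm\varepsilon X_ig(Z)$.

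**Lemma 4.** *Let $\deg g\le d-1$ and $G=\max_{z\in[h]}|g(z)|$. Suppose that*
$$\mathbb E_{\mathsf{do}(X_i=1)}g(Z)\ge\Delta>0\ \text{ for all }i\in H,\qquad\mathbb E_a[Zg(Z)^2]\le I\ \text{ for all actions }a .$$
*Then $R_T(d)\ge\frac{\Delta}{44}\sqrt{h/(IT)}$ for all $T\ge hG^2/I$.*

**Lemma 5.** *Let $g(z)=\prod_{j\in[J]}(1-z/\lambda_j)^{k_j}$, where $1\le\lambda_1\le\dots\le\lambda_J$ and $\sum_jk_j\le d-1$. The following hold for some $C_0=C_0(d)\ge1$.*

*(i) If $Z$ is a $\lambda_j$-count, then $\mathbb E[Zg(Z)^2]\le C_0\Phi_j$ and $\mathbb Eg(Z)^2\le C_0\Phi_j/\lambda_j$.*

*(ii) If $Z$ is a $\lambda$-count and $\max(1,\lambda)\le\theta\le\lambda_1$, then $\mathbb E[Zg(Z)^2]\le C_0\theta$ and $|\mathbb Eg(Z)-1|\le C_0\theta/\lambda_1$.*

For these polynomials, $G\le h^{d-1}$. When $J=0$, read $g=1$ and $\lambda_1=\infty$ in the lemma.

The proofs of Theorems 1(b), 2(b) and 4(b) share a setup. Choose a target context and call it $0$. Exchanging the two values of an arm preserves the order of a reward, the action set and every $m_s$. By Sec. 4.1, we may therefore choose $H$ with
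$$h=\lceil m_0\rceil\quad\text{and}\quad p_i^{(0)}\le1/m_0\ \text{ for } i\in H.$$
Put $\lambda_s=\sum_{i\in H}p_i^{(s)}$, so that $\lambda_0\le2$. Under any action, conditionally on $S=s$, the variable $Z$ is a $\lambda_s$-count.

**Proof of Theorem 1(b).** Let the target maximize $\alpha_sm_s$. We first show that
$$\alpha_s\le2\alpha_0\max(1,\lambda_s)\quad\text{for every }s.\tag{7}$$
If $m_s\ge m_0/2$, this follows from maximality. Otherwise, at least $h-m_s\ge m_0/2$ arms of $H$ have $p_i^{(s)}\ge1/m_s$. Then $\lambda_s\ge m_0/(2m_s)\ge\alpha_s/(2\alpha_0)$, which proves (7).

Put $M=4C_0$, and number the contexts with $\lambda_s>M$ so that $\lambda_1\le\dots\le\lambda_J$. Then $J\le K-1$. Take $g$ from Lemma 5 with $k_j=2\cdot3^{j-1}$. By (5), $\deg g\le d-1$ and $\Phi_j\le1/\lambda_j$.

Every action leaves the context law equal to $\alpha$. By (7) and Lemma 5, each context $j\in[J]$ contributes at most $2C_0\alpha_0$ to $\mathbb E_a[Zg(Z)^2]$. Each remaining context contributes at most $2C_0M^2\alpha_0$. We may thus take $I=2KC_0M^2\alpha_0$.

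All $k_j$ are even, so $g\ge0$. Lemma 5(ii) with $\theta=2$ shows that $g(Z)$ has conditional mean at least $1/2$ in the target context. We may thus take $\Delta=\alpha_0/2$. Lemma 4 now gives
$$R_T(d)\ge c\sqrt{\alpha_0h/T}\ge c\sqrt{\widetilde m/(KT)} .$$
Finally, $K\alpha_0\ge\widetilde m/m_0\ge1/N$, so the horizon condition holds for $T\ge N^{2d}$. ∎

**Proof of Theorem 2(b).** Let the target attain $m$. Put $\Lambda=h^{1-\gamma}$ and $M=16K^2C_0$.

Since $\lambda_0\le2$, one of the $K$ intervals $(2\Lambda M^q,2\Lambda M^{q+1}]$ with $0\le q<K$ contains no $\lambda_s$. Call it $(\theta,M\theta]$. Number the contexts above it so that $\lambda_1\le\dots\le\lambda_J$, where $J\le K-1$.

Write $u_j=\log\lambda_j$ and $y=\log\Lambda$, so that $0\le y<u_j\le\log h$. Define
$$k_j=\Big\lceil\frac{\varphi(u_j)}{u_j}\Big\rceil,\qquad\varphi(u)=u-y+2\sum_lk_l\,(u-u_l)_+ .$$
This is a valid recursion, because $\varphi(u_j)$ involves only $l<j$. The inequality $k_ju_j\ge\varphi(u_j)$ says exactly that $\Phi_j\le\Lambda$.

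We claim that $\sum_jk_j\le d-1$. Assume $J\ge1$. Then $k_1=1$ and all $k_j$ are positive. The function $\varphi$ is convex with $\varphi(0)\le0$, so $\varphi(u)/u$ is nondecreasing, and hence so is $k_j$. The inequality $(k_j-1)u_j<\varphi(u_j)$ rearranges to
$$(2n_{j-1}-k_j)\,u_j>y+2\sum_{l<j}k_lu_l\ge0 .$$
Thus $(k_j)$ is a ladder, and induction using (2) gives $u_j>b_jy$.

If $\sum_jk_j\ge d$, the definition of $\gamma$ would give $b_J(1-\gamma)\ge1$. Then $u_J>b_Jy\ge\log h$, a contradiction. The claim follows.

Take $g$ from Lemma 5 with these multiplicities. Conditionally on any context, $\mathbb E[Zg(Z)^2]\le C_0\theta$, so we may take $I=C_0\theta\asymp\Lambda$.

In contexts with $\lambda_s\le\theta$, which include the target, the mean of $g(Z)$ is at least $1-C_0/M\ge1/2$. In the other contexts, its absolute value is at most
$$\sqrt{C_0\Lambda/\lambda_j}\le\sqrt{C_0/M}=1/(4K).$$
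We may therefore take $\Delta=1/(4K)$. For $T\ge N^{2d}$, Lemma 4 gives $R_T(d)\ge c\sqrt{h/(\Lambda T)}\ge c\sqrt{m^\gamma/T}$. ∎

**Proof of Theorem 3(b).** In environment (6), take $H=[N]$. Let $g$ be the polynomial of degree $N-1$ that equals $\mathbf 1\{z=1\}$ on $[N]$. Then $G=1$, and $\mathbb E_a[Zg(Z)^2]=P_a(Z=1)$.

Under the three context interventions, this probability is at most $1/N$, $2(\log N)/N$ and $N2^{-N}$ respectively. Under every other action it is at most $2N^{-1/2}+N2^{1-N}$. Under $\mathsf{do}(X_i=1)$ it is at least $\alpha_0(1-N^{-2})^{N-1}$.

For large $N$, Lemma 4 therefore applies with $I=3N^{-1/2}$ and $\Delta=N^{-1/2}/2$. It gives $R_T(N)\ge cN^{1/4}/\sqrt T$. ∎

**Proof of Theorem 4(b).** Take $s$ as the target, and put $\nu=\min(m_0,d^2)$. The Fejér polynomial
$$F(\sin^2\omega)=\Big(\frac{\sin d\omega}{d\sin\omega}\Big)^2$$
has degree $d-1$. It satisfies $F(0)=1$, and $0\le F(u)\le1$ and $uF(u)\le d^{-2}$ on $[0,1]$.

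Let $g(z)=F((z-1)/h)$. Then $G=1$, and for $z\in[h]$,
$$zg(z)^2\le1+h/d^2\le2h/\nu=:I .$$
Since $g\ge0$ on $[h]$,
$$\mathbb E_{\mathsf{do}(X_i=1)}g(Z)\ge\alpha_0(1-1/m_0)^{h-1}\ge\alpha_0/4=:\Delta .$$
Lemma 4 completes the proof, because $176\sqrt2<250$. ∎

## 7 Conclusion

The failure of data sharing found in [13] needs only an interaction order that depends on $K$, provided the context cannot be manipulated. That order is exponential in $K$. Below it, there are environments where pooled least squares removes almost all of the difficulty.

Two questions remain. Theorems 1 and 2 concern horizons beyond a polynomial in $N$. At shorter horizons the constraint $0\le r\le1$ restricts the adversary further, and we have only Theorem 4(b). We have also not optimized the constants in those theorems, which will matter when $K$ grows with $N$.

## Appendix A: Technical Analysis

### A.1 Proof of Lemma 1

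Let $\psi$ be the vector of a $Q$-orthonormal basis of $\mathcal P_d$, and write $r=\langle w,\psi\rangle$. Then $|\psi(\mathbf x)|^2\le B$ for all $\mathbf x$. For an arm intervention $a$, the vector $v_a=\mathbb E_a\psi$ satisfies $|v_a|^2\le U$. Taking $f=1$ shows that $U\ge1$.

Let $\hat v_a$ be the average of $\psi$ over the overwritten vectors in step 3, and let $\hat\Sigma=\frac1T\sum_t\psi(\mathbf X^{(t)})\psi(\mathbf X^{(t)})^\top$. Let $\Omega$ be the event that:

- every action is played at least half its expected number of times;
- $\|\hat\Sigma-\mathrm{Id}\|_F\le1/2$;
- $|\hat v_a-v_a|\le1$ for every arm intervention.

We have $\mathbb E\|\hat\Sigma-\mathrm{Id}\|_F^2\le B^2/T$. Given $n$ observational rounds, $\mathbb E|\hat v_a-v_a|^2\le B/n$. Chebyshev's inequality and a union bound give
$$P(\Omega^c)\le C(K^2+B^2+NB)/T\le T^{-1/2}.$$

On $\Omega$, for an arm intervention $a$,
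$$\hat\mu_a-\mu_a=\frac1T\sum_t\hat v_a^\top\hat\Sigma^{-1}\psi(\mathbf X^{(t)})\big(Y^{(t)}-r(\mathbf X^{(t)})\big)+\langle w,\hat v_a-v_a\rangle .$$
Given all actions and arm values, the first term is sub-Gaussian with variance proxy $\hat v_a^\top\hat\Sigma^{-1}\hat v_a/(4T)\le2U/T$. Given the actions, the second term is a centered average of independent $[0,1]$-valued variables, at least $T/4$ of them under the first condition of $\Omega$. Under that condition, every other action's estimate averages at least $T/(4\kappa+4)$ independent rewards.

The regret is at most $2\,\mathbb E[\mathbf 1_\Omega\max_a|\hat\mu_a-\mu_a|]+P(\Omega^c)$. Applying the sub-Gaussian maximal inequality to each of the three types of error proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $f\in\mathcal P_d$ satisfy $\mathbb E_Qf^2=1$. Write $f=f_0+x_if_1$, where $f_0$ and $f_1$ do not depend on $x_i$ and $\deg f_1\le d-1$. Conditional independence and $p_s\le1/2$ give $\mathbb E_Qf_0^2\le2$. Since $\alpha_s\le2\beta_s$, it follows that
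$$(\mathbb E_{\mathsf{do}(X_i=0)}f)^2\le2\,\mathbb E_Qf_0^2\le4,\qquad\mathbb E_Q[X_if_1^2]=\mathbb E_Q(f-f_0)^2\le6 .$$

Let $g(z)$ be the average of $f_1$ over the vectors of weight $z$ in $\{0,1\}^{N-1}$. A multilinear monomial of degree $k$ averages to $\binom zk/\binom{N-1}k$, so $g$ is a polynomial of degree at most $d-1$.

In a homogeneous context, the other $N-1$ arms are uniformly distributed given their sum. Therefore
$$\mathbb E_{\mathsf{do}(X_i=1)}f-\mathbb E_{\mathsf{do}(X_i=0)}f=\sum_s\alpha_s\mathbb Eg(Z_s),$$
and Jensen's inequality gives $\sum_s\beta_sp_s\mathbb Eg(Z_s)^2\le\mathbb E_Q[X_if_1^2]\le6$. Hence $U\le8+12\Gamma$.

For the bound on $B$, use the orthonormal basis for context $s$ formed by products of the functions $(x_i-p_s)/\sqrt{p_s(1-p_s)}$. Each of these functions has square at most $N$. Thus
$$f(\mathbf x)^2\le\sum_{k\le d}\binom NkN^k\cdot\mathbb E[f^2\mid S=s]\le(1+N^2)^d/\beta_s .\qquad∎$$

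### A.3 Proof of Lemma 3

Write $\|g\|_s=(\mathbb Eg(Z_s)^2)^{1/2}$. We may assume that $g(z)=\prod_\rho(z-\rho)$ is monic, with at most $d-1$ complex roots counted with multiplicity.

*Step 1: norms in terms of roots.* We claim that
$$\|g\|_0\le C\prod_\rho(1+|\rho|),\qquad\|g\|_j\ge c\prod_\rho\big(|\lambda_j-\rho|+\sqrt{\lambda_j}\big)\quad(j\in[J]).\tag{8}$$
The first bound follows from (3) and $|Z_0-\rho|\le(1+Z_0)(1+|\rho|)$.

For the second, put $W=(Z_j-\lambda_j)/\sqrt{\lambda_j}$. Each normalized factor $(Z_j-\rho)/(|\lambda_j-\rho|+\sqrt{\lambda_j})$ has the form $\xi W+\xi'$ with $|\xi|+|\xi'|=1$.

Suppose that no constants $c$ and $N_0$ work. Then the product of the normalized factors tends to zero in $L^2$ along some sequence with $N\to\infty$ and $2\le\lambda_j\le N/2$. Pass to a subsequence on which the degree is constant, all pairs $(\xi,\xi')$ converge, $p_j$ converges, and $\lambda_j$ converges in $[2,\infty]$.

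Along this subsequence, $W$ converges in law to a rescaled Poisson variable or a nondegenerate Gaussian. Either limit has infinite support. The product of the factors converges coefficientwise to a nonzero polynomial in $W$. By Fatou's lemma, its second moment has positive lower limit. This contradiction proves (8).

*Step 2: counting roots.* The discs $D_j=\{\rho\in\mathbb C:|\rho-\lambda_j|\le\lambda_j/2\}$, for $j\in[J]$, are disjoint. Since $\deg g<\sum_jk_j$, there is a first index $j$ for which $D_j$ contains at most $k_j-1$ roots. Each earlier disc $D_l$ contains at least $k_l$ roots. For this $j$,
$$\frac{|\lambda_j-\rho|+\sqrt{\lambda_j}}{1+|\rho|}\ge\begin{cases}\lambda_j/(4\lambda_l),&\rho\in D_l,\ l<j,\\ 1/(2\sqrt{\lambda_j}),&\rho\in D_j,\\ 1/3,&\text{otherwise.}\end{cases}$$
The first two cases use $1+|\rho|\le2\lambda_l$ on $D_l$. The last uses $|\rho|\le3|\lambda_j-\rho|$ outside $D_j$. Multiplying over the roots and applying (8) gives
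$$\|g\|_j^2\ge c\,\Phi_j\,\|g\|_0^2 .\tag{9}$$

*Step 3: bounding $\Gamma$.* The numerator in $\Gamma$ is at most $(J+1)\sum_s\alpha_s^2\|g\|_s^2$. The denominator is at least $\beta_l\lambda_l\|g\|_l^2/N$ for each $l\in[J]$. For a term with $s\ge1$, take $l=s$. For the term $s=0$, take $l=j$ and apply (9). This gives the stated bound. ∎

### A.4 Proof of Lemma 4

For $i\in H$, let $f_i=X_ig(Z)$. Then $f_i\in\mathcal P_d$, $|f_i|\le G$ and $\sum_{i\in H}f_i^2=Zg(Z)^2$.

Fix an algorithm, and let $P^0$ be the law of its history and recommendation when $r\equiv1/2$. Under $P^0$, some $i\in H$ satisfies
$$\sum_{t\le T}\mathbb Ef_i(\mathbf X^{(t)})^2\le TI/h .$$
Put $\varepsilon=\frac14\sqrt{h/(IT)}$, so that $\varepsilon G\le1/4$. Let $P^\pm$ be the corresponding laws under the order-$d$ rewards $r^\pm=\frac12\pm\varepsilon f_i$.

For $|\delta|\le1/4$, we have $D_{\rm KL}(\mathrm{Ber}(\frac12),\mathrm{Ber}(\frac12+\delta))\le16\delta^2/3$. The three models differ only in the law of $Y$ given $\mathbf X$, so the chain rule gives
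$$D_{\rm KL}(P^0,P^\pm)\le\tfrac{16}3\,\varepsilon^2\,TI/h=\tfrac13 .$$
By Pinsker's inequality, $\mathrm{TV}(P^+,P^-)\le2/\sqrt6$.

For every action, the suboptimality gaps under $r^+$ and $r^-$ sum to $\varepsilon(\max_a\mathbb E_af_i-\min_a\mathbb E_af_i)$. Comparing $\mathsf{do}(X_i=1)$ with $\mathsf{do}(X_i=0)$ shows that this is at least $\varepsilon\Delta$. The two regrets therefore sum to at least $\varepsilon\Delta(1-2/\sqrt6)$. Since $(1-2/\sqrt6)/8>1/44$, the larger of them satisfies the stated bound. ∎

### A.5 Proof of Lemma 5

For (i), put $W=(Z-\lambda_j)/\sqrt{\lambda_j}$. Then $Z\le\lambda_j(1+|W|)$, and
$$|1-Z/\lambda_j|=|W|/\sqrt{\lambda_j},\qquad|1-Z/\lambda_l|\le\max(1,\lambda_j/\lambda_l)\,(1+|W|).$$
Hence $g(Z)^2\le(\Phi_j/\lambda_j)(1+|W|)^{2d}$, and both bounds follow from (3).

For (ii), every $z\ge0$ satisfies
$$|g(z)|\le(1+z/\theta)^d,\qquad|g(z)-1|\le(1+z/\lambda_1)^d-1\le\frac{\theta}{\lambda_1}(1+z/\theta)^d .$$
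Both bounds again follow from (3). ∎
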